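# WINDOW ESTIMATION AND MARSTRAND'S DENSITY THEOREM FOR ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks bounded the total weight that a window estimate gives to one observation, for any norm on $R^d$ and any design. We show, for any norm, that these weights become equal at most bandwidths (in logarithmic average) if and only if the design is flat at most scales. The same argument shows that the probability of a window of radius $b$ can be asymptotic to $f(x)b^s$, $0<f<\infty$, on a set of positive probability only if $s$ is an integer. This extends Marstrand's density theorem to every finite-dimensional normed space.

*AMS 2020 subject classifications.* Primary 62G08, 28A75; secondary 28A80.
*Key words and phrases.* Window estimate, small ball probability, density, tangent measure.

**1. Introduction.** Let $(\theta,X),(\theta_1,X_1),\dots,(\theta_n,X_n)$ be independent and identically distributed, and let $\mu$, the design, be the distribution of $X$ on $R^d$. Fix a norm $\|\cdot\|$ and write $S(x,b)$ for its closed ball with center $x$ and radius $b$. The window estimate of $E[\theta\mid X=x]$ is $\delta_n(x)=\sum_i W_{ni}(x)\theta_i$, where

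$$W_{ni}(x)=\frac{1\{X_i\in S(x,b)\}}{\max\{1,\sum_l 1\{X_l\in S(x,b)\}\}}.$$

Its behavior is governed by two functions,

$$\pi_b(x)=\mu S(x,b),\qquad a_b(y)=\int_{S(y,b)}\frac{\mu(dx)}{\pi_b(x)}. \tag{1.1}$$

For large $n$ the estimate at $x$ averages about $n\pi_b(x)$ observations. An observation at $y$ receives total weight about $a_b(y)/n$, and $\int a_b\,d\mu=1$.

Spiegelman and Sacks (1980) showed that $a_b$ is bounded by a covering number, whatever the design and the norm. From this they verified the conditions of Stone (1977) for universal consistency and, under further assumptions, bounded the rate of convergence. Consistency was found independently by Devroye and Wagner (1980). For the same bound in metric spaces see Aldaz (2019).

Exact asymptotics need more than bounds. They call for

$$\pi_b(x)\sim f(x)b^s\quad(0<f(x)<\infty),\qquad\text{or}\qquad a_b\to1, \tag{1.2}$$

as $b\to0$. The first relation fixes the rate and the constant in the variance of $\delta_n(x)$. It is a familiar hypothesis in work on "fractal" designs (Ferraty and Vieu (2006)). The second says that the estimate uses all observations equally. Both hold if $\mu$ has a density on a smooth submanifold. We ask which other designs permit (1.2), and whether a well chosen norm can enlarge the class.

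Theorem 1 in Section 2 shows that $\int(a_b-1)^2d\mu$ tends to zero in logarithmic average exactly when $\mu$ is flat at most scales, a property that does not involve the norm. Theorem 2 shows that, for every norm, the first relation in (1.2) can hold on a set of positive measure only for integer $s$. More generally, outside a null set, $\pi_{2b}(x)/\pi_b(x)$ can converge only to one of $1,2,4,\dots,2^d$. Theorem 3 gives the consequences for the variance of the estimate.

For the Euclidean norm, the integrality of $s$ is the density theorem of Marstrand (1964). Preiss (1987) proved that $\mu$ is then rectifiable, and also treated more general densities. Those proofs, like that of Kirchheim and Preiss (2002), depend on the inner product. Whether Marstrand's theorem holds for all norms is among the open problems discussed by De Lellis (2008). Lorent (2003, 2007) obtained results for cubes and symmetric polytopes, and Del Nin and Merlo (2025) settled the plane. We know of no earlier proof covering all norms when $d\ge3$. We do not extend the rectifiability theorem of Preiss.

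The main step is Lemma 4. If nearby windows have equal probability, then subgradients of the norm define an antisymmetric flow on the support that has no sources. Its velocity matrix is divergence free in the small-scale limit, which forces translation invariance. The trace of the matrix then shows that the invariant directions exhaust the support.

Several ingredients come from elsewhere. Distributions of rescaled measures, and the principle that their origin is a typical point, are found in Mörters and Preiss (1998) and Hochman (2010); we prove the form we need. Measures with vanishing odd moments were studied in the Euclidean case by Mattila and Preiss (1995). Passing from a divergence equation to invariance of tangent measures is a device used for varifolds by De Philippis, De Rosa and Ghiraldin (2018).

Write $|\cdot|$ for the Euclidean norm and put $\chi(z)=(1-|z|)_+$. Let $\mathcal M$ be the set of Radon measures $\nu$ on $R^d$ with $0\in\operatorname{spt}\nu$ and $\int\chi\,d\nu=1$, equipped with a fixed bounded metric for vague convergence. For any Radon measure $\nu$, any $x\in\operatorname{spt}\nu$ and $r>0$, let $\nu_{x,r}$ be the multiple of $A\mapsto\nu(x+rA)$ that lies in $\mathcal M$. For a function $f$ of the radius put

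$$\operatorname{Av}_T f=\frac1T\int_0^T f(e^{-t})\,dt .$$

**DEFINITION.** A measure in $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace of dimension $0,1,\dots,$ or $d$. The flat measures form a compact set $\mathcal F$. Put

$$\Phi_\mu(b)=\int\operatorname{dist}(\mu_{x,b},\mathcal F)\,\mu(dx),\qquad \Delta_\mu(b)=\int(a_b-1)^2\,d\mu .$$

The design is *flat at most scales* if $\operatorname{Av}_T\Phi_\mu\to0$ as $T\to\infty$.

**2. Results.** The norm is arbitrary throughout. We start with the covering argument of Spiegelman and Sacks.

**LEMMA 1.** *For every design, every $y$, $b>0$ and $R\ge1$,*

$$\int_{S(y,Rb)}\frac{d\mu}{\pi_b}\le(1+4R)^d,\qquad \int\frac{\pi_{Rb}}{\pi_b}\,d\mu\le(1+4R)^d .$$

*In particular $a_b\le5^d$.*

**PROOF.** By comparison of volumes, $S(y,Rb)$ is covered by at most $(1+4R)^d$ balls $S$ of radius $b/2$. On each of them $\pi_b\ge\mu(S)$, which gives the first bound. Integrating it with respect to $\mu(dy)$ gives the second. ∎

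The next lemma shows that $a_b$ is near 1 exactly when neighboring windows have nearly equal probability. For $\nu\in\mathcal M$ define

$$h(\nu)=\frac1{\nu S(0,1)}\int_{S(0,1)}\Big(1-\frac{\nu S(0,1)}{\nu S(y,1)}\Big)_+\nu(dy),\qquad \eta_\mu(b)=\int h(\mu_{x,b})\,\mu(dx).$$

**LEMMA 2.** *For each integer $m\ge1$ there is $C_m$, depending only on $m$ and $d$, such that for all $\mu$ and $b$,*

$$\Delta_\mu(b)\le2\cdot5^d\,\eta_\mu(b),\qquad \tfrac12\eta_\mu(b)^2\le\frac{d\log(4m+5)}m+C_m\Delta_\mu(b)^{1/4}. \tag{2.1}$$

**PROOF.** Let $Z_0,Z_1,\dots$ be the Markov chain in which $Z_0$ has law $\mu$ and $Z_{i+1}$ is drawn from $\mu$ conditioned on $S(Z_i,b)$. Put $\xi=\pi_b(Z_0)/\pi_b(Z_1)$. Then $E\xi=1$ and $\eta=E(1-\xi)_+=\frac12E|1-\xi|$. Since

$$a_b(y)-1=\int_{S(y,b)}\Big(\frac1{\pi_b(x)}-\frac1{\pi_b(y)}\Big)\mu(dx),$$

we have $\int|a_b-1|\,d\mu\le2\eta$. The first inequality follows because $|a_b-1|\le5^d$.

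Let $q_i$ be the $\mu$-density of $Z_i$. The transition operator on densities is a contraction of $L_1(\mu)$, and it takes 1 to $a_b$. Hence $q_i\le5^{di}$ and $\int|q_i-1|\,d\mu\le i\Delta^{1/2}$, so that

$$\int(q_i-1)^2d\mu\le i\,5^{di}\Delta^{1/2}. \tag{2.2}$$

Put $u(x)=E[-\log\xi\mid Z_0=x]$. Lemma 1 gives $E\xi^{-1}\le9^d$, and $(\log\xi)^2\le\xi+\xi^{-1}$. Thus $\int u^2d\mu\le1+9^d$. As $S(Z_m,b)\subset S(Z_0,(m+1)b)$, Jensen's inequality and Lemma 1 give

$$\sum_{i<m}\int uq_i\,d\mu=E\log\frac{\pi_b(Z_m)}{\pi_b(Z_0)}\le d\log(4m+5).$$

By (2.2) and Cauchy–Schwarz, $\int u\,d\mu$ is therefore at most the right side of the second inequality in (2.1). Finally,

$$\int u\,d\mu=E[\xi-1-\log\xi]\ge\tfrac12E(1-\xi)_+^2\ge\tfrac12\eta^2 .\qquad∎$$

We shall use the extended continuous mapping theorem (Billingsley (1968), Theorem 5.5) in the following form. Suppose $\nu_k\to\nu$ vaguely, and the Borel functions $f_k$ are uniformly bounded and vanish off a fixed compact set. Suppose that, for $\nu$-a.e. $y$, $f_k(y_k)\to f(y)$ whenever $y_k\in\operatorname{spt}\nu_k$ and $y_k\to y$. Then

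$$\int f_k\,d\nu_k\to\int f\,d\nu. \tag{2.3}$$

**LEMMA 3.** *Let $\mu_k$ be designs and let $T_k\to\infty$. Let $P_k$ be the law of $(\mu_k)_{X,e^{-t}}$, where $X$ has law $\mu_k$ and $t$ is independent of $X$ and uniform on $[0,T_k]$. Then $\{P_k\}$ is tight on $\mathcal M$, and every weak limit point $P$ has these properties.*

(a) *$P$ is invariant under $\nu\mapsto\nu_{0,r}$ for every $r>0$.*

(b) *If $P(A)=1$, then for $P$-a.e. $\nu$ we have $\nu_{y,1}\in A$ for $\nu$-a.e. $y$.*

(c) *The function $h$, and each ratio $\nu S(0,r')/\nu S(0,r)$, is continuous at $P$-a.e. $\nu$.*

**PROOF.** Let $\varepsilon>0$. By Lemma 1 and Markov's inequality there are constants $K_m$ such that, with $P_k$-probability at least $1-\varepsilon$,

$$\nu S(0,m)\le K_m\,\nu S(0,1/m)\quad\text{for all integers }m\ge1 .$$

For large $m$ the normalization then gives $\nu S(0,m)\le2K_m$ and $\nu S(0,1/m)\ge1/K_m$. Such measures form a relatively compact subset of $\mathcal M$, so $\{P_k\}$ is tight.

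The map in (a) is continuous and changes $P_k$ by at most $2|\log r|/T_k$ in total variation. This proves (a).

For (b), fix $R>0$ and put

$$w(\nu,y)=\chi(y/R)\Big/\int\chi\Big(\frac{z-y/2}{3R}\Big)\nu(dz)$$

for $|y|<R$, and $w=0$ otherwise. The denominator is at least $\frac12\nu\{|z|\le R\}$, so $0<\int w(\nu,y)\,\nu(dy)\le2$. If $\nu=\mu_{x,b}$ and $y=(x'-x)/b$, then $\nu_{y,1}=\mu_{x',b}$, and $w(\nu,y)\nu(dy)$ is a symmetric function of $(x,x')$ times $\mu(dx')$. Exchanging $x$ and $x'$ shows that

$$\iint f(\nu)\,w(\nu,y)\,\nu(dy)\,P_k(d\nu)=\iint f(\nu_{y,1})\,w(\nu,y)\,\nu(dy)\,P_k(d\nu).$$

If $f$ is bounded and continuous, so are both inner integrals, by (2.3). The identity therefore holds for $P$, first for such $f$ and then for all bounded Borel $f$. Take $f$ to be the indicator of the complement of $A$, and let $R$ run through the integers.

For (c), call $\nu$ regular at $r$ if the boundary of $S(y,r)$ is $\nu$-null for $y=0$ and for $\nu$-a.e. $y$. Each $\nu$ is regular at all but countably many $r$, because $\nu$ and $\nu\times\nu$ are $\sigma$-finite. By (a) and Fubini's theorem, for each fixed $r$, $P$-a.e. $\nu$ is regular at $r$. Now apply (2.3). ∎

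We call such a $P$ a *limit law*.

Fix a smooth nonincreasing function $\varphi$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Let $p(z)$ be the subgradient of the norm at $z$ with least Euclidean length. It is a bounded, odd Borel function, and $p(z)\cdot z=\|z\|$. Put

$$g(z)=\varphi(\|z\|),\qquad G(z)=-\varphi'(\|z\|)\,p(z).$$

We have $\varphi'\le0$ and $\|z+v\|-\|z\|\ge p(z)\cdot v$. Taylor's formula for $\varphi$ therefore gives

$$g(z+v)\le g(z)-G(z)\cdot v+C|v|^2\quad\text{for all }z,v. \tag{2.4}$$

This inequality takes the place of smoothness of the norm. It shows in particular that if $t\mapsto g(z+te)$ is differentiable at 0, the derivative is $-G(z)\cdot e$.

For a Radon measure $\nu$ put

$$F_r(x)=\int g\Big(\frac{x-y}r\Big)\nu(dy)=-\int_{1/2}^1\varphi'(u)\,\nu S(x,ur)\,du, \tag{2.5}$$

and write $F_r'=\partial F_r/\partial r$. Call $\nu$ *balanced* if $F_r(x)=F_r(x')$ whenever $x,x'\in\operatorname{spt}\nu$ and $\|x-x'\|<r/2$.

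**LEMMA 4.** *If $P$ is a limit law and $P$-a.e. $\nu$ is balanced, then $P(\mathcal F)=1$.*

**PROOF.** For $x\in\operatorname{spt}\nu$ define a linear map $M_r(x)$ and numbers $D_r^j(x)$, $0\le j\le d$, by

$$M_r(x)e=\frac1{F_{3r}(x)}\int\Big[G\Big(\frac{x-y}r\Big)\cdot e\Big]\frac{x-y}r\,\nu(dy),\qquad D_r^j(x)=\frac{rF_r'(x)-jF_r(x)}{F_{3r}(x)}.$$

These are Borel functions of $\nu_{x,r}$ alone. They are uniformly bounded, since $F_{3r}(x)\ge\nu S(x,r)$.

For $P$-a.e. $\nu$, the point $x=0$ has the following properties.

(i) There are $r_l\to0$ with $\nu_{x,r_l}\to\nu_{x,1}$.

(ii) The limit $\overline M(x)=\lim_T\operatorname{Av}_TM_r(x)$ exists.

(iii) For each $j$, if $\operatorname{Av}_T|D_r^j(x)|\to0$, then $D_r^j(x)=0$ for all $r>0$.

Indeed, by Lemma 3(a), property (i) is Poincaré's recurrence theorem and (ii) is Birkhoff's theorem. For (iii), a bounded nonnegative function vanishes almost everywhere on the invariant set where its ergodic average is zero. This gives the conclusion for rational $r$, and continuity gives it for all $r$.

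By Lemma 3(b), $P$-a.e. $\nu$ is balanced and has (i)–(iii) at $\nu$-a.e. $x$. Fix such a $\nu$. We show that it is flat. Let $L$ be the linear span of its support.

If $f$ is a locally bounded Borel function, the Lebesgue–Besicovitch differentiation theorem gives, for $\nu$-a.e. $x$ and the sequence in (i),

$$\int_{|z|\le R}|f(x+r_lz)-f(x)|\,\nu_{x,r_l}(dz)\to0\quad\text{for every }R. \tag{2.6}$$

Here we use that the convergent measures $\nu_{x,r_l}$ are uniformly bounded on compact sets.

*Step 1.* Fix $r$ and put $H(x)=\int G((x-y)/r)\,\nu(dy)$. We claim that

$$H(x)\perp L\quad\text{for }\nu\text{-a.e. }x. \tag{2.7}$$

Let $x,x'$ lie in a bounded part of the support, with $\|x-x'\|<r/2$. Take $z=(x-y)/r$ and $v=(x'-x)/r$ in (2.4), and integrate over $y\in S(x,2r)$. Since $F_r(x')=F_r(x)$, we get

$$H(x)\cdot(x'-x)\le C'|x'-x|^2,$$

where $C'$ depends on $\nu$, $r$ and the bounded set. The same holds with $x$ and $x'$ exchanged. The two inequalities together give

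$$|H(x)\cdot(x'-x)|\le|x'-x|\,\big(|H(x')-H(x)|+C'|x'-x|\big).$$

Put $x'=x+r_lz$, divide by $r_l$, and use (2.6) with $f=H$. For $\nu$-a.e. $x$ it follows that $\int|H(x)\cdot z|\,\nu_{x,1}(dz)=0$. The support of $\nu_{x,1}$ is $\operatorname{spt}\nu-x$, which spans $L$. This proves (2.7).

*Step 2.* Let $e\in L$, and let $\psi$ be smooth with compact support. The function

$$k(x,y)=\frac{G((x-y)/r)\cdot e}{F_{3r}(x)}$$

is antisymmetric on the support. This is because $G$ is odd, and $F_{3r}(x)=F_{3r}(y)$ whenever the numerator is not zero. By (2.7), $\int k(x,y)\,\nu(dy)=0$ for $\nu$-a.e. $x$. Consequently

$$\iint[\psi(x)-\psi(y)]\,k(x,y)\,\nu(dy)\,\nu(dx)=0 .$$

Where $k\ne0$ we have $\psi(x)-\psi(y)=\nabla\psi(x)\cdot(x-y)+O(r^2)$. Also $\int|k(x,y)|\,\nu(dy)$ is uniformly bounded, and for $r\le1$ only $x$ in a fixed compact set contribute. Dividing by $r$, we obtain

$$\int\nabla\psi\cdot M_re\,d\nu=O(r).$$

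Average over $r$ and use (ii) and bounded convergence. The result is

$$\int\nabla\psi\cdot\overline Me\,d\nu=0. \tag{2.8}$$

From now on fix a point $x$ of the support at which (i)–(iii) hold, and at which (2.6) holds for $f=\overline M$. Apply (2.8) to $\psi((\cdot-x)/r_l)$, rescale, and let $l\to\infty$. This gives

$$\int\nabla\psi(z)\cdot\overline M(x)e\;\nu_{x,1}(dz)=0\quad\text{for all }\psi .$$

Let $V$ be the linear space of vectors $v$ for which the distributional derivative $\partial_v\nu$ is zero. Then $\nu$ is invariant under translations by $V$, so $V\subset L$. We have just shown that

$$\overline M(x)L\subset V. \tag{2.9}$$

*Step 3.* Put $j=\dim V$. We can write $\nu=\lambda\times\nu'$, where $\lambda$ is Lebesgue measure on $V$ and $\nu'$ is a Radon measure on $V^\perp$. For nonzero $e\in V$ and any $z$, the comment after (2.4) and an integration by parts give

$$\int[G(z+te)\cdot e]\,(z+te)\,dt=e\int g(z+te)\,dt .$$

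Hence $M_r(x)$ acts on $V$ as multiplication by $F_r(x)/F_{3r}(x)$.

On the other hand, $M_r(x)$ maps $L$ into $L$. Its trace there is $rF_r'(x)/F_{3r}(x)$, because $G(z)\cdot z=-\varphi'(\|z\|)\|z\|$. The map it induces on $L/V$ therefore has trace $D_r^j(x)$. By (2.9), $\overline M(x)$ induces the zero map on $L/V$. Thus

$$\operatorname{Av}_TD_r^j(x)\to0. \tag{2.10}$$

Let $x^\perp$ be the projection of $x$ on $V^\perp$, and put $\Gamma(w)=\int_Vg(v+w)\,\lambda(dv)$. Then

$$r^{-j}F_r(x)=\int\Gamma\Big(\frac{x^\perp-w}r\Big)\nu'(dw). \tag{2.11}$$

The function $\Gamma$ is continuous on $V^\perp$, has compact support, and is positive at 0. It is nonincreasing along rays from 0. For $j=0$ this is clear. For $j\ge1$, note that $g$ is a mixture of indicators of symmetric convex bodies. By the Brunn–Minkowski inequality, the $j$th root of the volume of the section of such a body by $V+w$ is concave in $w$ on its support, and it is even.

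So (2.11) is nondecreasing in $r$, which means that $D_r^j(x)\ge0$. By (2.10) and (iii), $D_r^j(x)=0$ for all $r$, and (2.11) is constant. Its limit as $r\to0$ is $\Gamma(0)\,\nu'\{x^\perp\}$, and its limit as $r\to\infty$ is $\Gamma(0)\,\nu'(V^\perp)$. Hence $\nu'$ is a point mass. Since $0\in\operatorname{spt}\nu$, the measure $\nu$ is flat. ∎

**THEOREM 1.** *For every norm on $R^d$ and every $\varepsilon>0$ there are $c>0$ and $T_0$ such that, for all designs $\mu$ and all $T\ge T_0$,*

$$\operatorname{Av}_T\Delta_\mu\le c\ \Rightarrow\ \operatorname{Av}_T\Phi_\mu\le\varepsilon,\qquad \operatorname{Av}_T\Phi_\mu\le c\ \Rightarrow\ \operatorname{Av}_T\Delta_\mu\le\varepsilon .$$

*In particular, $\operatorname{Av}_T\Delta_\mu\to0$ if and only if $\mu$ is flat at most scales. If this holds for one norm, it holds for all norms.*

**PROOF.** By Lemma 3 it is enough to consider $\mu_k$ and $T_k\to\infty$ for which $P_k\to P$, and to show that $\operatorname{Av}_{T_k}\Delta_{\mu_k}\to0$ if and only if $\operatorname{Av}_{T_k}\Phi_{\mu_k}\to0$.

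The second condition says that $P(\mathcal F)=1$. By Lemma 2 and Jensen's inequality, the first is equivalent to $\operatorname{Av}_{T_k}\eta_{\mu_k}=\int h\,dP_k\to0$. By Lemma 3(c) this says that $h=0$ $P$-a.e. Since $h$ vanishes on $\mathcal F$, one implication is immediate.

Suppose that $h=0$ $P$-a.e. By Lemma 3(a), (b) and Fubini's theorem, $P$-a.e. $\nu$ satisfies $h(\nu_{x,r})=0$ for $\nu$-a.e. $x$ and a.e. $r$. So for a.e. $r$,

$$\nu S(y,r)\le\nu S(x,r)$$

for $\nu\times\nu$-a.e. pair with $\|x-y\|\le r$. By symmetry, equality holds. From (2.5) and the continuity of $F_r$ we see that $\nu$ is balanced. Lemma 4 now gives $P(\mathcal F)=1$. ∎

**COROLLARY.** *Suppose that $s$ is not an integer and that, on a set of positive $\mu$-measure,*

$$0<\liminf_{b\to0}b^{-s}\pi_b(x)\le\limsup_{b\to0}b^{-s}\pi_b(x)<\infty .$$

*Then $\liminf_T\operatorname{Av}_T\Delta_\mu>0$ for every norm.*

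**PROOF.** The hypothesis does not depend on the norm. There are $K$, $b_0$ and a set $A$ with $\mu(A)>0$ on which $K^{-1}\le b^{-s}\pi_b\le K$ for all $b\le b_0$. Choose $R$ so large that $J=[K^{-2}R^s,K^2R^s]$ contains no integer power of $R$. By Lemma 3(c), under any limit law of $\mu$ the ratio $\nu S(0,R)/\nu S(0,1)$ lies in $J$ with probability at least $\mu(A)$. For a flat measure this ratio is an integer power of $R$. Hence $\liminf_T\operatorname{Av}_T\Phi_\mu>0$, and Theorem 1 applies. ∎

**THEOREM 2.** *Let $\|\cdot\|$ be any norm and $\mu$ any Radon measure on $R^d$. At $\mu$-a.e. $x$ at which*

$$\rho(x)=\lim_{b\to0}\frac{\mu S(x,2b)}{\mu S(x,b)}$$

*exists, $\rho(x)\in\{1,2,4,\dots,2^d\}$. In particular, if*

$$0<\lim_{b\to0}b^{-s}\mu S(x,b)<\infty$$

*on a set of positive $\mu$-measure, then $s\in\{0,1,\dots,d\}$. If $\mu$ is a design and $\rho$ exists $\mu$-a.e., then $\mu$ is flat at most scales.*

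**PROOF.** Let $A$ be a bounded Borel set of positive measure on which $\rho$ exists. The differentiation theorem holds for the balls of any norm on $R^d$ (Federer (1969), Sections 2.8 and 2.9). Thus $\mu(A\cap S(x,b))/\mu S(x,b)\to1$ for a.e. $x\in A$. Replacing $\mu$ by its normalized restriction to $A$, we may assume that $\mu$ is a design and that $\rho$ exists a.e. By Lemma 1 and Fatou's lemma, $\rho$ is finite a.e.

Let $P$ be any limit law with $\mu_k=\mu$, and put $\rho_r(\nu)=\nu S(0,2r)/\nu S(0,r)$. For each $r$, the law of $(\rho_r,\rho_1)$ under $P_k$ converges to that of $(\rho(X),\rho(X))$. By Lemma 3(c), this is its law under $P$. Hence $\rho_1$ has the law of $\rho(X)$, and almost surely $\rho_r=\rho_1$ for all rational $r$. By right continuity the equality holds for all $r$.

By Lemma 3(b), for $P$-a.e. $\nu$ and $\nu$-a.e. $x$ there is thus a number $q(x)$ such that

$$\nu S(x,2^mr)=q(x)^m\,\nu S(x,r)\quad\text{for all }r>0,\ m\ge1 .$$

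Take two such points $x,y$, and $r<r'$. For large $m$ we have $S(x,2^mr)\subset S(y,2^mr')$, and so

$$q(x)^m\,\nu S(x,r)\le q(y)^m\,\nu S(y,r').$$

This gives $q(x)\le q(y)$, and by symmetry $q(x)=q(y)$. Cancel this factor, let $r'\downarrow r$, and use symmetry again. We find $\nu S(x,r)=\nu S(y,r)$ for all $r$. By (2.5) and continuity, $\nu$ is balanced.

Lemma 4 gives $P(\mathcal F)=1$. For a flat measure of dimension $j$ we have $\rho_1=2^j$, which proves the first assertion. The second is the case $\rho=2^s$. The third holds because every limit law of $\mu$ is carried by $\mathcal F$. ∎

We return to the estimate. Put

$$v_n(x,b)=E\sum_iW_{ni}(x)^2,\qquad I_n(b)=nE\sum_i\Big(\int W_{ni}\,d\mu\Big)^2 .$$

Suppose that $\operatorname{Var}(\theta\mid X)=\sigma^2$. Then the expected conditional variance of $\delta_n(x)$ given $X_1,\dots,X_n$ is $\sigma^2v_n(x,b)$. For $\int\delta_n\,d\mu$, which estimates $E\theta$, it is $\sigma^2I_n(b)/n$. The sample mean has conditional variance $\sigma^2/n$, the least possible for weights that sum to one.

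**THEOREM 3.** *The following hold for every norm and every design.*

(a) *Let $0<\gamma<1/d$. If $n^\tau v_n(x,n^{-\gamma})$ has a finite positive limit for all $x$ in a set of positive $\mu$-measure, then $\tau=1-j\gamma$ for some $j\in\{0,1,\dots,d\}$.*

(b) *$\int_0^{1/d}|I_n(n^{-\gamma})-1|\,d\gamma\to0$ if and only if $\mu$ is flat at most scales.*

**PROOF.** By Lemma 1, $\int_A\pi_b^{-1}d\mu=O(b^{-d})$ for bounded $A$. So for $0<\gamma<1/d$ the series $\sum_k2^{-k/\gamma}/\pi_{2^{-k}}(x)$ converges a.e. Since $\pi_b$ is monotone in $b$, it follows that, with $b_n=n^{-\gamma}$,

$$n\pi_{b_n}(x)\to\infty\quad\text{for }\mu\text{-a.e. }x. \tag{2.12}$$

Let $K(x)$ be the number of $X_2,\dots,X_n$ in $S(x,b)$, and put $U(x)=n\pi_b(x)/(1+K(x))$. The binomial formula gives $EU=1-(1-\pi_b)^n$ and

$$E\frac1{(K+1)\cdots(K+l)}\le(n\pi_b)^{-l}.$$

Also

$$\frac1{(K+1)^2}\le\frac{1}{(K+1)(K+2)}\min\Big\{2,\ 1+\frac3{K+3}\Big\}.$$

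Combining these, we get

$$E(U(x)-1)^2\le\min\{3,\ 5/(n\pi_b(x))\}. \tag{2.13}$$

For (a), note that $n\pi_b(x)v_n(x,b)=EU(x)^2$. By (2.12) and (2.13) this tends to 1 a.e. when $b=b_n$. The hypothesis thus gives $\pi_{b_n}(x)\sim f(x)b_n^s$ on a set of positive measure, with $s=(1-\tau)/\gamma$ and $0<f<\infty$. Since $b_{n+1}/b_n\to1$, the relation holds as $b\to0$ through all values. Theorem 2 shows that $s\in\{0,\dots,d\}$.

For (b), put $Y=n\int W_{n1}\,d\mu$, so that $I_n(b)=EY^2$. Then

$$Y-a_b(X_1)=\int_{S(X_1,b)}(U(x)-1)\frac{\mu(dx)}{\pi_b(x)} .$$

Use Cauchy–Schwarz, Lemma 1, and the independence of $X_1$ and $U$ to obtain

$$E(Y-a_b(X_1))^2\le5^d\int E(U(x)-1)^2\,\mu(dx).$$

By (2.12) and (2.13), the right side is uniformly bounded and tends to zero for $b=n^{-\gamma}$, $0<\gamma<1/d$. Moreover $Ea_b(X_1)^2=1+\Delta_\mu(b)$. Bounded convergence now gives

$$d\int_0^{1/d}|I_n(n^{-\gamma})-1|\,d\gamma-\operatorname{Av}_{T_n}\Delta_\mu\to0,\qquad T_n=\frac{\log n}d .$$

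As $\Delta_\mu$ is bounded and $T_{n+1}/T_n\to1$, part (b) follows from Theorem 1. ∎

**REMARK.** Flatness at most scales cannot be replaced by rectifiability in Theorem 1. Let $X=\sum_k\epsilon_k2^{-k^2}$, with independent fair digits $\epsilon_k\in\{0,1\}$. Its law has no atoms and is carried by a set of Hausdorff dimension zero. Yet $\mu_{x,b}$ is close to a point mass whenever $2^{-(k+1)^2}\ll b\ll2^{-k^2}$, so $\mu$ is flat at most scales. Whether a positive finite density implies rectifiability for every norm is not decided here. The constants in Theorem 1 come from compactness and are not explicit.
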